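# Envy-Free Pricing in Large Markets beyond Monotone Hazard Rates: Tight Bounds with Production Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

Anshelevich, Kar and Sekar gave a constant-factor approximation for envy-free revenue in large unit-demand markets with convex production costs. They assume log-concave inverse demand with a common peak. We ask how much of this guarantee survives without any assumption on the shape of demand. Call a market *$\alpha$-aligned* if a given nondecreasing rule, which maps marginal cost to price, earns a $1/\alpha$ fraction of every buyer type's monopoly profit at every constant cost. For every $\alpha\ge1$, we show that the best polynomial-time ratio for such markets is exactly $\alpha+1$, unless P = NP. The ratio is exactly $\alpha$ if costs are linear or demand is regular.

Production costs cause hardness even when all types share one bounded value distribution. The problem is then solved by convex programming if the distribution's optimal prices form an interval at every positive cost that allows a profit, and it is NP-hard to approximate within some constant otherwise. Over all finitely supported distributions, it is NP-hard to beat $1+1/e$. This constant is tight when each item with a nonlinear cost is wanted by only one type. For continuous demand, our algorithms treat convex programs and one-dimensional searches as exactly solvable.

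## 1 Introduction

If a seller knows a good price for every possible marginal cost, can he price a whole market? When costs are linear he can: he marks up each item according to its own cost. When costs are convex, marginal costs depend on what is sold, and what is sold depends on the prices.

Anshelevich, Kar and Sekar [1] resolved this circularity for an important class of large markets. Their ascending-price procedure stops when each item's price is a prescribed function of its current marginal cost. It yields a $1.88$-approximation when all inverse demand functions have a monotone hazard rate (MHR) and the same peak. The general problem admits no constant factor under standard assumptions [6, 8], so some restriction is needed.

Their assumptions do two jobs. They make the buyer types roughly agree on how price should depend on cost, and they make each type's profit unimodal in price. In this paper we keep the first property and determine exactly what is lost without the second.

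#### Our Model

A seller produces a set of items, each at its own convex cost, and posts one price per item. Buyers are infinitesimal and are grouped into types. A buyer of type $i$ values all items in a set $S_i$ equally, and buys a cheapest one if it is worth the price. The sets $S_i$ are arbitrary. This is the model of [1], with its shape and smoothness assumptions removed. Two examples show why one may wish to remove them.

1. **Vehicle charging.** An operator has a limited amount of free local solar power and can buy more from the grid. Drivers who must charge and drivers who are topping up form separate clusters of values.
2. **Cloud computing.** A provider owns some machines and can rent others. Urgent jobs and batch jobs again produce a profit curve with several local maxima.

### 1.1 Our Results

A market is $\alpha$-aligned if one nondecreasing rule $h$, given with the input, has the following property. For every constant marginal cost $c$, the price $h(c)$ earns a $1/\alpha$ fraction of every type's monopoly profit. The markets of [1] are aligned with a small constant. Any market whose types have, up to scale, demand within a factor $\alpha$ of one global curve is $\alpha$-aligned.

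Our main result is the exact approximation threshold for these markets, for every $\alpha\ge1$. Each entry below is achieved by an algorithm (see Section 2 for the computational conventions), and any smaller ratio is NP-hard. *Regular* means that profit is unimodal in price at every cost.

| | Regular demand | Arbitrary demand |
|---|---|---|
| Linear costs | $\alpha$ | $\alpha$ |
| Convex costs | $\alpha$ | $\alpha+1$ |

The lower bound of $\alpha+1$ holds even when all types have the same peak and there are only two kinds of items: free items in limited supply, and unlimited items of unit cost $1$. For $\alpha=1$, all types agree on the *optimal* price at every cost. The problem is then trivial with linear costs, yet with convex costs it is NP-hard to beat $2$.

We next suppose that all types draw their values from the same distribution, and we classify all bounded distributions. If the optimal prices form an interval at every positive cost that allows a profit, convex programming finds the optimum. Every other distribution makes the problem NP-hard to approximate within some constant. The distribution with equally likely values $2$ and $3$ is already hard.

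Over all finitely supported distributions, the hardness reaches $1+1/e$. We match this bound when every item with a nonlinear cost is wanted by a single type. For a common distribution with unrestricted convex costs, we leave a gap between $1+1/e$ and $2$.

Finally, we show that an averaged form of alignment is necessary. For every class of finitely supported demand curves that is closed under scaling, it determines the threshold exactly under linear costs and to within an additive $1$ under convex costs.

Two ideas underlie these results.

1. Revenue splits into a markup over marginal cost and a rent on units that cost less than the marginal one. Either part can be collected efficiently. With irregular demand, collecting both requires charging different types different prices.
2. Demand sets can be constructed so that it is NP-hard to tell whether item prices can separate the types almost perfectly or hardly at all. This reduces each lower bound to an example with finitely many demand curves.

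### 1.2 Related Work

Guruswami et al. [12] introduced the algorithmic study of envy-free pricing. They proved APX-hardness and obtained a logarithmic approximation from Walrasian equilibria with reserve prices. Superconstant lower bounds for general unit-demand instances appear in [6, 8]. These bounds exploit buyers who need different prices at the same cost, so they say nothing about markets in which the types agree.

The closest work is [1], together with its sequel [2]. The sequel treats strongly regular demand and multi-minded buyers, retaining the common peak and requiring doubly convex costs. Our algorithm for regular demand generalizes the stopping rule of [1]. Borgs et al. [5] give an exact dynamic program for limited supply when the demand sets are time windows.

Another line of work compares one price with many. Bergemann, Castro and Weintraub [3] show that the midpoint between the cost and the top value earns half of each segment's profit, when profits are concave in price on a common support. Alignment abstracts guarantees of this kind. Cui et al. [9] bound the loss from uniform pricing for min-buying customers with item-specific values.

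It is classical that a single price can be suboptimal when the revenue curve needs ironing and supply is constrained [7, 13]. Related factor-two gaps for posted prices appear in [10]. These results compare classes of mechanisms, whereas our lower bounds are computational and are measured against the best envy-free prices.

Our only complexity-theoretic ingredient is the theorem of Feldman, Guruswami, Raghavendra and Wu [11] on agnostic learning. The random threshold in Theorem 4.4 uses the minimax-regret density of Bergemann and Schlag [4].

## 2 Model and Preliminaries

There is a set $S$ of items and a set $B$ of buyer types. Type $i$ wants one item from a nonempty set $S_i\subseteq S$. For a vector $z$ indexed by items, write $\bar z_i=\min_{t\in S_i}z_t$.

**Demand and Production Cost.** Let $D_i(p)$ be the mass of type-$i$ buyers with value at least $p$. Masses are finite, and values are nonnegative and bounded. Thus $D_i$ is nonincreasing and left-continuous, hence upper semicontinuous. The inverse demand is $\lambda_i(x)=\max\{p:D_i(p)\ge x\}$.

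Producing $y$ units of item $t$ costs $C_t(y)\in[0,\infty]$, where $C_t$ is convex and lower semicontinuous with $C_t(0)=0$. Infinite cost expresses limited supply. A cost is *linear* if $C_t(y)=c_ty$ for all $y\ge 0$.

**Envy-Freeness.** A solution consists of prices $p_t\ge0$ and amounts $y_t(i)\ge0$ for $t\in S_i$. Put $x_i=\sum_ty_t(i)$ and $y_t=\sum_iy_t(i)$. The solution is *envy-free* if type $i$ receives only items of price $\bar p_i$ and
$$D_i(\bar p_i+)\le x_i\le D_i(\bar p_i).$$
Its *revenue* is $\sum_i\bar p_ix_i-\sum_tC_t(y_t)$. We write OPT for the supremum of revenue over envy-free solutions.

Define
$$\pi_i(p,c)=(p-c)D_i(p),\qquad M_i(c)=\max_p\pi_i(p,c),\qquad \Pi_t(r)=\sup_{y\ge0}\,\bigl(ry-C_t(y)\bigr).$$
The monopoly profit $M_i$ is nonnegative and continuous.

**Definition (Alignment).** A *rule* is a nondecreasing function $h:[0,\infty)\to[0,\infty)$ with $h(c)\ge c$. A market is *$\alpha$-aligned* by $h$ if $\pi_i(h(c),c)\ge M_i(c)/\alpha$ for all $i$ and all $c\ge0$.

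**Definition (Regularity).** Type $i$ is *regular* if $\pi_i(\cdot,c)$ is quasi-concave on $[c,\infty)$ for every $c\ge0$.

Myerson's regularity condition, the concavity of $x\lambda_i(x)$, implies this one.

**Computation.** The rule $h$ is available for evaluation. For finitely supported values and piecewise linear costs with rational data, the algorithms of Theorems 3.1, 4.4 and 5.1 run in polynomial time in the usual sense. Elsewhere we treat convex programs and one-dimensional searches as exactly solvable, as [1] does. All lower bounds are ordinary NP-hardness results, and each uses a fixed finite list of demand curves, up to scaling.

**Optimal Solutions.** For any vector $r\ge0$, the revenue of an envy-free solution equals
$$\sum_i\sum_t(\bar p_i-r_t)\,y_t(i)+\sum_t\bigl(r_ty_t-C_t(y_t)\bigr).\tag{1}$$
Type $i$ contributes at most $(\bar p_i-\bar r_i)x_i\le M_i(\bar r_i)$ to the first sum. This proves the following bound.

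**Lemma 2.1.** *For every $r\ge0$, $\ \mathrm{OPT}\le\sum_iM_i(\bar r_i)+\sum_t\Pi_t(r_t)$.*

The *path* of a rule $h$ is its graph with the jumps filled in: the set of $(c,p)$ with $h(c-)\le p\le h(c+)$, where $h(0-)=h(0)$. Parametrize it as $(c(s),p(s))$ by $s=c+p-h(0)\ge0$. Both coordinates are continuous and nondecreasing in $s$.

**Lemma 2.2.** *For every rule $h$, convex programming yields numbers $s_t\ge0$ and an envy-free solution with prices $p(s_t)$ such that, with $r_t=c(s_t)$:*

1. *$y_t$ maximizes $r_ty-C_t(y)$;*
2. *type $i$ receives only items with $s_t=\bar s_i$;*
3. *$x_i\ge\lim_{s\downarrow\bar s_i}D_i(p(s))$.*

The proof is in Appendix A. The rule $h(c)=c$ gives a *Walrasian solution* $(r,x^*,y^*)$, whose revenue is $\sum_t\Pi_t(r_t)$. For finite supports and piecewise linear costs, it is a primal-dual optimum of the welfare linear program.

**Connection to Learning.** The following lemma supplies the demand sets in all our hard instances. We derive it from [11] in Appendix A.

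**Lemma 2.3.** *Fix $m\ge1$ and $\varepsilon>0$. Given explicit distributions $\mu_1,\dots,\mu_m$ on nonempty subsets $A$ of a finite set $V$, it is NP-hard to distinguish the following cases.*

- ***Yes:*** *There are disjoint $T_1,\dots,T_m\subseteq V$ such that, for each $j$, a set $A\sim\mu_j$ meets $T_j$ and no other $T_l$ with probability at least $1-\varepsilon$.*
- ***No:*** *For all $T\subseteq V$ and all $j$, $\ \bigl|\Pr_{\mu_j}[A\cap T=\emptyset]-\Pr_{\mu_1}[A\cap T=\emptyset]\bigr|\le\varepsilon$.*

A *template* is a finite list of classes. Class $j$ has a demand curve $D_j$, access to unlimited supply at unit cost $c_j$, and a private stock of $u_j\ge0$ units at unit cost $b_j\in[0,c_j]$. These three numbers are rational. Put
$$F_j(p)=(p-c_j)^+D_j(p)+(c_j-b_j)\min\{u_j,D_j(p)\},$$
$$G_j=\max\bigl\{(p-b_j)x:\ p\ge0,\ 0\le x\le\min\{u_j,D_j(p)\}\bigr\}.$$
For $p\ge c_j$, the quantity $F_j(p)$ is the revenue from offering both sources at price $p$. The quantity $G_j$ bounds the revenue from the private stock alone. Define
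$$\mathrm{Sep}=\sum_j\max_{p\ge c_j}F_j(p),\qquad \mathrm{Pool}=\sup_{g\text{ nondecreasing}}\ \sum_j\max\{F_j(g(c_j)),\,G_j\}.$$
When all $c_j$ are equal, the supremum is over a single price.

**Theorem 2.4.** *Fix a template and $\rho\ge1$ with $\rho\cdot\mathrm{Pool}<\mathrm{Sep}$. It is NP-hard to approximate OPT within $\rho$ on markets of the following form. Every demand curve is a rational multiple of some $D_j$. Every item either has a linear cost with slope $c_j$, or has limited supply at a unit cost $b_j$ and is wanted by one type. Items of the second kind are absent if all $u_j=0$.*

*(Proof Sketch)* Split class $j$ into types according to $\mu_j$. In the Yes case, discounting $T_j$ gives class $j$ its own price. In the No case, all classes with the same cost see almost the same distribution of cheapest shared prices. The seller can undercut that price for a single type only by serving it entirely from its private stock. The full proof is in Appendix A. ∎

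## 3 Large Markets with Aligned Valuations

We begin with an algorithm that collects the two parts of (1) separately. We then show that no efficient algorithm has a better guarantee.

> **Algorithm 1**
> 1. Compute a Walrasian solution $(r,x^*,y^*)$.
> 2. Form a second solution with prices $h(r_t)$. If $h(\bar r_i)>\bar r_i$, scale the allocation of type $i$ to a total of $D_i(h(\bar r_i))$. Otherwise keep it.
> 3. Return the solution with the larger revenue.

**Theorem 3.1.** *On $\alpha$-aligned markets, Algorithm 1 is an $(\alpha+1)$-approximation. If costs are linear, it is an $\alpha$-approximation.*

*Proof.* Since $h$ is nondecreasing, the items that type $i$ receives remain cheapest in $S_i$. Hence the second solution is envy-free.

If $h(\bar r_i)>\bar r_i$, then $D_i(h(\bar r_i))\le D_i(\bar r_i+)\le x_i^*$. Allocations therefore only shrink, and $y_t\le y_t^*$. The concave function $r_ty-C_t(y)$ is nonnegative at $0$ and at $y_t^*$, so it is nonnegative at $y_t$. By (1), the second solution earns at least
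$$\sum_i\pi_i(h(\bar r_i),\bar r_i)\ \ge\ \frac1\alpha\sum_iM_i(\bar r_i).\tag{2}$$
The first solution earns $\sum_t\Pi_t(r_t)$, so Lemma 2.1 gives the ratio $\alpha+1$. For a linear cost, $\Pi_t(r_t)$ is zero whenever it is finite, and the ratio is $\alpha$. ∎

**Theorem 3.2.** *For every $\alpha\ge1$ and $1\le\rho<\alpha+1$, it is NP-hard to approximate OPT within $\rho$ on $\alpha$-aligned markets. This holds even if every type has three values, all types have the same highest and lowest values, and every item is either free and in limited supply, or unlimited at unit cost $1$.*

*Proof.* Fix a rational $a\in(0,\alpha)$ and integers $n\ge1$ and $K>\alpha$. Put $v_j=aK^{-j}$. Choose an integer $Q>K^n$ so large that $d_0=1/(Q-1/K)$ satisfies $a+d_0K^n\le\alpha$. For $j=1,\dots,n$, let
$$D_j(p)=\begin{cases}Q&p\le1,\\ K^j&1<p\le1+v_j,\\ 1/K&1+v_j<p\le1+K,\\ 0&p>1+K.\end{cases}$$

*Alignment.* Write the cost as $c=1-d$. The three candidate prices $1$, $1+v_j$ and $1+K$ earn, respectively,
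$$\mathrm{low}=dQ,\qquad \mathrm{mid}=a+dK^j,\qquad \mathrm{high}=1+d/K.$$
Note that $\mathrm{low}=\mathrm{high}$ at $d=d_0$. Let $h(c)=1$ if $d>d_0$, and $h(c)=\max\{c,1+K\}$ otherwise. This is a rule, and there are three cases.

- If $d>d_0$, then $\mathrm{high}\le\mathrm{low}$ and $\mathrm{mid}\le(d/d_0)\alpha\le\alpha\cdot\mathrm{low}$.
- If $0\le d\le d_0$, then $\mathrm{low}\le\mathrm{high}$ and $\mathrm{mid}\le\alpha\le\alpha\cdot\mathrm{high}$.
- If $d<0$, then $\mathrm{low}<0$ and $\mathrm{mid}\le\alpha+dK\le\alpha\cdot\mathrm{high}$. Once $c\ge1+K$, the monopoly profit is zero and there is nothing to prove.

Thus every market built from multiples of these curves is $\alpha$-aligned by $h$.

*The gap.* Use the template with $c_j=1$, $u_j=1$ and $b_j=0$, so that
$$F_j(p)=(p-1)^+D_j(p)+\min\{1,D_j(p)\}.$$
Since $F_j(1+v_j)=a+1$, we have $\mathrm{Sep}\ge n(a+1)$.

Let $W_j=(1+v_j/K,\ 1+v_j]$. These windows are pairwise disjoint. On $W_j$ we have $F_j\le a+1$. Above $W_j$ we have $F_j\le1+1/K$, and below it $F_j\le1+a/K$.

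The private stock alone earns at most $(1+K)/K$ at prices above $1+v_j$, and at most $1+v_j$ at other prices. Hence $G_j\le1+\alpha/K$. Any one price lies in at most one window, so
$$\mathrm{Pool}\le a+n(1+\alpha/K).$$
As $n,K\to\infty$ and $a\to\alpha$, our lower bound on $\mathrm{Sep}/\mathrm{Pool}$ tends to $\alpha+1$. Theorem 2.4 completes the proof. ∎

In this example each class offers about one unit of revenue in two ways: by selling to its few rich buyers, or by selling out its stock. A class yields the rent on its stock together with a markup of nearly $\alpha$ only inside its own window. There its demand must be met partly from shared items, which is where the hardness enters.

### 3.1 Regular Demand

The extra unit is caused by unprofitable prices inside the jumps of $h$. Regularity rules these out.

**Theorem 3.3.** *Suppose that*
$$\pi_i(p,c)\ge M_i(c)/\alpha\quad\text{for all $i$ and all $(c,p)$ on the path of $h$.}\tag{3}$$
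*Then the solution of Lemma 2.2 is an $\alpha$-approximation, for arbitrary convex costs. Condition (3) holds if the market is $\alpha$-aligned by $h$ and either $h$ is continuous or all types are regular.*

*Proof.* Apply (3) at $(c(s),p(s))$ and let $s\downarrow\bar s_i$. Part 3 of Lemma 2.2 gives $(\bar p_i-\bar r_i)x_i\ge M_i(\bar r_i)/\alpha$. By parts 1 and 2 and identity (1), the revenue is at least
$$\frac1\alpha\sum_iM_i(\bar r_i)+\sum_t\Pi_t(r_t).$$
This is at least $\mathrm{OPT}/\alpha$ by Lemma 2.1.

For the last claim, $\pi_i$ is upper semicontinuous on $\{p\ge c\}$ and $M_i$ is continuous. Alignment therefore implies the inequality in (3) at $p=h(c-)$ and $p=h(c+)$. If these prices differ, quasi-concavity gives it at the prices between them. ∎

**The markets of [1].** Suppose that every $\lambda_i$ is continuous and log-concave with $\lambda_i(0)=\lambda^{\max}$. For $c<\lambda^{\max}$, take $h(c)=c+\frac23(\lambda^{\max}-c)$, which is the stopping rule of [1] with parameter $3/2$. For larger $c$, take $h(c)=c$.

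The function $f=\lambda_i-c$ is log-concave where it is positive. Let $x_0=D_i(h(c))$. For $x\le x_0$ we have $xf(x)\le x_0f(0)$. For $x>x_0$, log-concavity gives
$$xf(x)\le xf(0)(2/3)^{x/x_0}\le \frac{x_0f(0)}{e\ln(3/2)}\le x_0f(0).$$
So these markets are $3/2$-aligned by a continuous rule, and Theorem 3.3 contains the $1.88$ guarantee of [1].

**Proposition 3.4.** *For $1\le\rho<\alpha$, it is NP-hard to approximate OPT within $\rho$ on $\alpha$-aligned markets with regular demand, a common peak and zero costs.*

*Proof.* By decreasing $\alpha$ slightly we may assume it is rational. Fix integers $n$ and $K>\alpha$. For $j=1,\dots,n$, put $q_j=K^{2j}$, $v_j=\alpha/q_j$ and $\theta_j=(\alpha-1)/q_j$. Let
$$\lambda_j(x)=\min\{1,\ \theta_j+1/x\}\qquad(0<x\le q_j).$$
The function $x\lambda_j(x)$ is concave, so the curve is regular. Its revenue $pD_j(p)$ equals $pq_j$ for $p\le v_j$, and $p/(p-\theta_j)$ for $v_j\le p\le1$. The maximum is $\alpha$, attained at $v_j$.

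For $c\le p\le1$ we have $\pi_j(p,c)\le(1-c)\,pD_j(p)\le\alpha(1-c)$, while $\pi_j(1,c)\ge1-c$. So the curves are $\alpha$-aligned by $h(c)=\max\{1,c\}$.

Give class $j$ the curve $w_jD_j$, where $w_j=\alpha^{-1}(1-1/\alpha)^{n-j}$, with zero cost and no stock. Then
$$\mathrm{Sep}=\alpha\bigl(1-(1-1/\alpha)^n\bigr),\qquad \alpha w_l+\sum_{j>l}w_j=1\ \text{ for every } l.$$
The windows $(v_j/K,\ Kv_j]$ are disjoint and consecutive. Above its window, $pD_j(p)\le K/(K-1)$, and below it, $pD_j(p)\le\alpha/K$. A price in window $l$ is above the windows with $j>l$ and below those with $j<l$. It therefore earns at most $K/(K-1)+\alpha/K$ in total. Since $\sum_jw_j\le1$, the same bound holds outside all windows. Let $n,K\to\infty$ and apply Theorem 2.4. ∎

## 4 Large Markets with a Common Value Distribution

We now assume that $D_i=m_iD$ for a single curve $D$ and masses $m_i>0$. A buyer's value is then independent of her demand set. Write $\pi$ and $M$ for the profit functions of $D$. For $c<c'<p'<p$ with $D(p)>0$, we have
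$$\frac{\pi(p',c)}{\pi(p,c)}>\frac{\pi(p',c')}{\pi(p,c')}.\tag{4}$$
Let $h(c)$ be the largest maximizer of $\pi(\cdot,c)$ if $M(c)>0$, and let $h(c)=c$ otherwise. By (4), $h$ is nondecreasing. So the market is $1$-aligned, and Algorithm 1 is a $2$-approximation.

Call $D$ *gapless* if the maximizers of $\pi(\cdot,c)$ form an interval for every $c>0$ with $M(c)>0$. Every regular distribution is gapless.

**Theorem 4.1.** *Fix any bounded distribution $D$. If $D$ is gapless, the solution of Lemma 2.2 is optimal for all demand sets and all convex costs. Otherwise, there is $\rho_D>1$ such that it is NP-hard to approximate OPT within $\rho_D$. The hardness holds even if every item is either free and in limited supply, or unlimited at one common unit cost.*

*Proof.* Let $D$ be gapless. We verify (3) with $\alpha=1$. It is trivial when $M(c)=0$. Otherwise, $h(c-)$ and $h(c+)$ are maximizers, as in the proof of Theorem 3.3. For $c>0$, so is every price between them. For $c=0$ there is no jump, because $h(0)$ is the largest maximizer. Theorem 3.3 now applies.

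Suppose instead that $D$ is not gapless. There are then $c^*>0$ with $M^*=M(c^*)>0$, and prices $p_1<p_2<p_3$, such that $p_1$ and $p_3$ are optimal at cost $c^*$ and $p_2$ is not. Put $u=M^*/(p_2-c^*)$. Then
$$D(p_3)\le D(p_2)<u<D(p_1).$$
The set of maximizers is closed, so we may perturb $p_2$ to make $u$ rational.

Let $G$ be the maximum of $px$ subject to $0\le x\le\min\{u,D(p)\}$. It is attained, by upper semicontinuity. Every feasible pair satisfies
$$px=(p-c^*)x+c^*x\le M^*+c^*u.$$
Equality would force $x=u$ and $p=p_2$, which is infeasible. Hence $G<M^*+c^*u$. We can therefore choose a rational $c\in(c^*,p_1)$ so close to $c^*$ that
$$Y:=(p_1-c)D(p_1)+cu>G.$$

Take two classes with curve $D$ and shared cost $c$. Class 1 has no stock, and class 2 has $u$ free units. Their terms in Sep are $Y_1=M(c)$ and some $Y_2\ge F_2(p_1)=Y$. We have $G_1=0$ and $G_2=G<Y_2$. For $p<c$ we have $F_1(p)=0$ and $F_2(p)\le cu\le Y_2$. So no term of Pool exceeds the corresponding $Y_j$. Now consider any price $p$.

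- If $D(p)<u$, then $p>p_1>c$ and $F_2(p)=pD(p)\le G$. Class 2 falls short by at least $Y_2-G>0$.
- If $D(p)\ge u$, then $F_1(p)\le\max\{0,\ M^*-(c-c^*)u\}$. On the other hand, $Y_1\ge\pi(p_3,c)=M^*-(c-c^*)D(p_3)>0$. Since $D(p_3)<u$, class 1 falls short by a positive amount independent of $p$.

Thus $\mathrm{Pool}<\mathrm{Sep}$, and Theorem 2.4 applies. ∎

For atomless distributions, the hardness needs both kinds of items. Linear costs alone are solved exactly by Theorem 3.1. Limited supply alone is also easy for arbitrary demand sets, as we show in Appendix B (compare [5] for time windows).

**Proposition 4.2.** *If $D$ is continuous and all items are free and in limited supply, optimal prices can be found from a Walrasian solution by one one-dimensional maximization per item.*

### 4.1 How Hard Can One Distribution Be?

Call a market *local* if every item either has a linear cost or is wanted by only one type. All markets produced by Theorem 2.4 are local.

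**Theorem 4.3.** *For every $1\le\rho<1+1/e$, there is a finitely supported distribution $D$ such that it is NP-hard to approximate OPT within $\rho$ on local markets with common distribution $D$.*

*Proof.* Fix integers $1\le k<n$ and $K\ge2$. For $j=k,\dots,n$, put
$$q_j=K^{2j},\qquad a_j=k/j,\qquad v_j=a_j/q_j.$$
Let $D$ be supported on the values $1+v_j$, with $D(1+v_j)=q_j$. All classes have shared cost $1$. Class $k$ has curve $kD$ and no stock. Each class $j>k$ has curve $D$ and a stock of $u_j=q_j/K$ units at unit cost $b_j=1-1/u_j$. Pricing class $j$ at $1+v_j$ gives
$$\mathrm{Sep}\ge k+\sum_{j>k}(a_j+1)=n+k\sum_{j=k+1}^n\frac1j.$$

We claim that $G_j\le1+1/K$ for $j>k$. Selling $x$ private units at price $p$ earns $(p-1)x+x/u_j$. If $p\le1+v_j$, this is at most $v_ju_j+1\le1/K+1$. If $p>1+v_j$, then $x\le D(p)\le q_{j-1}=u_j/K$ and $(p-1)x\le1$. The claim follows.

Now take a price with $D(p)=q_l$, so that $(p-1)^+D(p)\le a_l$. Class $k$ contributes at most $ka_l$. For $k<j\le l$ we have $F_j(p)\le a_l+1$. For $j>l$ we have $F_j(p)\le a_l+1/K\le1+1/K$. The total is at most
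$$la_l+(n-k)(1+1/K)\le n(1+1/K).$$
The same bound holds when $D(p)=0$, so it bounds Pool. Take $k=\lfloor n/e\rfloor$ and let $n,K\to\infty$. Our lower bound on $\mathrm{Sep}/\mathrm{Pool}$ tends to $1+1/e$, and Theorem 2.4 applies. ∎

Taking $k=1$ and $n=2$ shows that distributions with two values already rule out every ratio below $5/4$.

**Theorem 4.4.** *Local markets with a common distribution admit a randomized $(1+1/e)$-approximation in expectation. For finitely supported $D$, the algorithm can be made deterministic.*

*(Proof Sketch)* Draw $\tau\in[1/e,1]$ with density $1/\tau$. Give each linear item the lowest price that earns a $\tau$ fraction of the monopoly profit at its cost. Then price each type's remaining items optimally. Compared with any envy-free solution, each type loses in expectation at most a $1/e$ fraction of its monopoly profit. The choice $\tau=1$ earns all these monopoly profits. The full proof is in Appendix B. ∎

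## 5 Relaxing the Alignment Assumption

Alignment asks for a guarantee for each type, but Algorithm 1 needs one only for the sum. This weaker condition is also necessary.

Let $\mathcal F$ be a class of finitely supported demand curves with rational data, closed under multiplication by positive rationals and containing some buyer of positive value. Define
$$\alpha(\mathcal F)=\sup\ \frac{\sum_jM_j(c_j)}{\max_h\sum_j\pi_j(h(c_j),c_j)}.$$
The maximum is over rules. The supremum is over finite lists of curves $D_j\in\mathcal F$ and rational costs $c_j\ge0$ with a positive numerator.

**Theorem 5.1.** *Consider markets with all curves in $\mathcal F$. There is a polynomial-time $\alpha(\mathcal F)$-approximation for linear costs, and an $(\alpha(\mathcal F)+1)$-approximation for piecewise linear convex costs. Every ratio $1\le\rho<\alpha(\mathcal F)$ is NP-hard, even for linear costs. In particular, unless P = NP, a constant factor is possible if and only if $\alpha(\mathcal F)<\infty$.*

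*Proof.* Run Algorithm 1 with the rule that maximizes the left side of (2). Only its values at the numbers $r_t$ matter. These values can be rounded up to support points, or to one sufficiently large price, without losing profit or monotonicity. A dynamic program over the sorted $r_t$ therefore finds the best rule. Inequality (2) holds with $\alpha=\alpha(\mathcal F)$ by definition, and the rest of the proof of Theorem 3.1 is unchanged.

For the lower bound, take a list whose ratio exceeds $\rho$ and regard it as a template with no stock. The numerator is Sep. The denominator is Pool, because replacing $g(c)$ by $\max\{g(c),c\}$ does not change any $F_j(g(c_j))$. Apply Theorem 2.4. ∎

For example, suppose that $\mathcal F$ consists of the multiples of $k$ distributions. Using the optimal rule of the distribution that contributes most to the numerator shows that $\alpha(\mathcal F)\le k$. Such markets have a $(k+1)$-approximation, whatever their peaks and hazard rates.

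## 6 Conclusion

Agreement among buyer types is enough for a constant-factor approximation in large markets with convex costs. Without regularity, however, the ratio rises from $\alpha$ to $\alpha+1$, and this loss is unavoidable unless P = NP. Some loss remains even when all buyers share one value distribution. In that case the threshold is $1+1/e$ for local markets with finite supports. For arbitrary convex costs we have shown only that it lies between $1+1/e$ and $2$.

## Appendix A: Proofs from Section 2

**Proof of Lemma 2.2.** Let $X$ be the total mass of buyers. Extend $c(s)$ and $p(s)$ to $s<0$ by their values at $0$. Let $\hat y_t(s)$ be the least maximizer of $c(s)y-C_t(y)$ on $[0,X+1]$, and let $\hat x_i(s)=D_i(p(s))$.

The function $\hat y_t$ is nondecreasing and vanishes for $s\le0$. Each $\hat x_i$ is nonincreasing, and all of them vanish beyond some $s_{\max}$. Hence
$$\Phi(s)=\sum_t\int_0^{s_t}\hat y_t(z)\,dz+\sum_i\int_{\bar s_i}^\infty\hat x_i(z)\,dz$$
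is finite and convex on $\mathbb R^S$. Indeed, each term of the second sum is a nonincreasing convex function of the concave function $\bar s_i$. Truncating the coordinates to $[0,s_{\max}]$ does not increase $\Phi$, so there is a global minimizer in this box.

At that point, the condition $0\in\partial\Phi$ gives numbers
$$y_t\in[\hat y_t(s_t-),\ \hat y_t(s_t+)],\qquad x_i\in[\hat x_i(\bar s_i+),\ \hat x_i(\bar s_i-)],$$
together with a division of each $x_i$ among the items $t\in S_i$ with $s_t=\bar s_i$, such that item $t$ receives $y_t$ in total. Finding these amounts is a flow problem. Parts 2 and 3 follow.

Since $p(\cdot)$ is continuous and nondecreasing and $D_i$ is left-continuous, we have $x_i\in[D_i(\bar p_i+),D_i(\bar p_i)]$. So the solution is envy-free.

Since $c(\cdot)$ is continuous, both one-sided limits of $\hat y_t$ at $s_t$ maximize $r_ty-C_t(y)$ on $[0,X+1]$. By concavity, so does $y_t$. Finally $y_t\le X$, so concavity makes it a maximizer on $[0,\infty)$. This is part 1. ∎

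We use Theorem 1.1 of [11] in the gap form, for disjunctions, that its proof establishes (see Sections 2 and 5 there).

**Theorem A.1 ([11]).** *Fix $\delta>0$. Given an explicit distribution on labeled examples $(z,\ell)\in\{0,1\}^n\times\{0,1\}$, it is NP-hard to distinguish the following cases.*

- ***Yes:*** *Some disjunction of literals agrees with $\ell$ with probability at least $1-\delta$.*
- ***No:*** *Every halfspace agrees with $\ell$ with probability at most $1/2+\delta$.*

**Proof of Lemma 2.3.** Assume $\varepsilon<1$ and take $\delta=\varepsilon/(8m)$. Constant functions are halfspaces. We may therefore assume $|\Pr[\ell=1]-1/2|\le\delta$, since otherwise the instance is visibly not a No instance.

Identify an example with the nonempty set of literals it satisfies. Let $P_0$ and $P_1$ be the distributions of this set conditional on the label. For a set $T$ of literals, let $H_\ell(T)$ be the probability that a sample from $P_\ell$ meets $T$. The agreement of the disjunction of $T$ is within $\delta$ of
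$$\tfrac12+\tfrac12\bigl(H_1(T)-H_0(T)\bigr).$$
In the Yes case, some $T$ therefore has $H_1(T)-H_0(T)\ge1-4\delta$. In the No case, both the disjunction and its negation are halfspaces, so $|H_1(T)-H_0(T)|\le4\delta$ for every $T$.

Let $V$ consist of $m$ disjoint copies of the set of literals. A sample from $\mu_j$ is a union of independent samples, drawn from $P_1$ in copy $j$ and from $P_0$ in every other copy. Since $m$ is fixed, $\mu_j$ has polynomial size.

In the Yes case, let $T_j$ be the $j$th copy of $T$. By a union bound, the failure probability is at most $4m\delta\le\varepsilon$.

In the No case, the probability of missing a given subset of $V$ is a product of $m$ factors in $[0,1]$. Passing from $\mu_j$ to $\mu_1$ changes at most two factors, each by at most $4\delta$. The product changes by at most $8\delta\le\varepsilon$. ∎

**Proof of Theorem 2.4.** Let the template have $m$ classes, and take an instance of Lemma 2.3. For each distinct cost $c$ among the $c_j$, create a copy $V^c$ of $V$. Its elements are *shared items* with unlimited supply at unit cost $c$.

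Let $\nu_j$ be the distribution of the union of independent $\mu_j$-samples, one from each $V^c$ with $c\ge c_j$. For each $A$ in the support of $\nu_j$, create a type with demand $\nu_j(A)D_j$. This type wants the items in $A$ and one private item, which has supply $\nu_j(A)u_j$ and unit cost $b_j$. Omit the private item if $u_j=0$. The market has polynomial size. Since shared costs are linear, revenue is a sum of contributions from the types.

*Yes case.* Let $p_j\ge c_j$ attain the $j$th maximum in Sep. Price the copy of $T_j$ in $V^{c_j}$ at $p_j$. Price every other shared item above all values, all costs and all $p_l$.

With $\nu_j$-probability at least $1-m\varepsilon$, the set $A$ meets that copy of $T_j$ and contains no other discounted item. For such a type, price the private item at $p_j$, serve the full demand, and use the private stock first. This earns $\nu_j(A)F_j(p_j)$. For every other type, price the private item above all shared items. That type contributes a nonnegative amount, since no shared item is priced below cost. Thus
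$$\mathrm{OPT}\ge(1-m\varepsilon)\,\mathrm{Sep}.$$

*No case.* Fix an envy-free solution, and consider a type of class $j$ whose cheapest shared item has price $p$. Every shared unit it buys costs the seller at least $c_j$. If its private item is not strictly cheaper, the type contributes at most $\nu_j(A)F_j(p)$. Otherwise it buys only its private item and contributes at most $\nu_j(A)G_j$.

Let $U_j(p)=\max\{F_j(p),G_j\}$, and let $Z_j$ be the cheapest price in a sample from $\nu_j$. We have shown that the revenue is at most $\sum_j\mathbb E\,U_j(Z_j)$.

Now draw an independent $\mu_1$-sample from each $V^c$. Let $g(c)$ be the cheapest price in the samples from copies of cost at least $c$. This random function is nondecreasing in $c$, so $\sum_jU_j(g(c_j))\le\mathrm{Pool}$ always.

Apply the No condition in each copy to the sets $\{t:p_t\le z\}$ and $\{t:p_t<z\}$, and multiply over the copies. It follows that the laws of $Z_j$ and $g(c_j)$ differ by at most $m\varepsilon$ on every half-line.

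For a bounded monotone function $\varphi$, every set $\{\varphi>z\}$ is a half-line. Integrating over $z$ gives
$$\bigl|\mathbb E\,\varphi(Z_j)-\mathbb E\,\varphi(g(c_j))\bigr|\le m\varepsilon\,(\sup\varphi-\inf\varphi).$$
Since values are bounded, $U_j$ has bounded variation, so it is a difference of two bounded monotone functions. Hence
$$\mathrm{OPT}\le\mathrm{Pool}+L\varepsilon,$$
where $L$ depends only on the template.

For a small enough constant $\varepsilon$, we have $(1-m\varepsilon)\,\mathrm{Sep}>\rho\,(\mathrm{Pool}+L\varepsilon)$. A $\rho$-approximation then distinguishes the two cases. ∎

## Appendix B: Proofs from Section 4

**Proof of Proposition 4.2.** Let item $t$ have supply $u_t$, and let $(r,x^*,y^*)$ be Walrasian. Every item with $r_t>0$ is sold out. Since $D$ is continuous, every envy-free solution $(p,x,y)$ has $x_i=m_iD(\bar p_i)$. We first show that $x\le x^*$. Put
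$$I=\{i:x_i>x_i^*\},\qquad T=\{t:D(p_t)>D(r_t)\}.$$
If $i\in I$ buys $t$, then $D(p_t)=D(\bar p_i)>D(\bar r_i)\ge D(r_t)$, so $t\in T$.

If $t\in T$, then $r_t>p_t\ge0$, so $t$ is sold out in the Walrasian solution. Each of its Walrasian buyers $i$ satisfies $D(\bar r_i)=D(r_t)<D(p_t)\le D(\bar p_i)$, and hence lies in $I$. Therefore
$$\sum_{i\in I}x_i\le\sum_{t\in T}u_t\le\sum_{i\in I}x_i^*,$$
which forces $I=\emptyset$.

It follows that type $i$ pays at most $m_i\max_{p\ge\bar r_i}pD(p)$. This is immediate if $\bar p_i\ge\bar r_i$, and otherwise $\bar p_ix_i\le\bar r_ix_i^*$.

Let $g(r)$ be the least maximizer of $pD(p)$ over $p\ge r$. This is a rule: for $r<r'$, either $r'\le g(r)$ and $g(r')=g(r)$, or $g(r')\ge r'>g(r)$. Step 2 of Algorithm 1 with the rule $g$ attains the bound for every type at once. ∎

**Proof of Theorem 4.4.** Call the items with nonlinear costs *private*. Let $E_i(y)$ be the least cost of producing $y$ units from the private items of type $i$. Revenue is a sum of contributions from the types.

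A type with no linear item is a market by itself. We solve it optimally by maximizing $y\lambda_i(y)-E_i(y)$ and giving its items a common price. Its contribution is nonnegative. For every other type, let $c_i$ be the least unit cost of a linear item in $S_i$, and abbreviate $M_i=M_i(c_i)$.

*The prices.* For $\tau\in[1/e,1]$, define
$$h_\tau(c)=\min\{p\ge c:\ \pi(p,c)\ge\tau M(c)\}.$$
We check that $h_\tau$ is nondecreasing. Let $c<c'$. If $M(c')=0$, no value exceeds $c'$, so $h_\tau(c)\le c'=h_\tau(c')$. Otherwise, let $p'=h_\tau(c')$ and let $p$ be optimal at cost $c$. If $p\le p'$, then $h_\tau(c)\le p'$. If $p>p'$, then (4) gives $\pi(p',c)\ge\tau M(c)$, and again $h_\tau(c)\le p'$.

Price each linear item $t$ at $h_\tau(c_t)$. The cheapest linear price seen by type $i$ is $f=h_\tau(c_i)$, and an item of cost $c_i$ has this price. For each type separately, take the best of the following envy-free options.

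- **(a)** Price the private items at $f$, and serve $D_i(f)$ buyers, using $y\le D_i(f)$ private units. This earns $\pi_i(f,c_i)+c_iy-E_i(y)$.
- **(b)** For some $y$ with $D_i(f)<y\le D_i(0)$, price the private items at $\lambda_i(y)<f$ and sell $y$ private units. This earns $y\lambda_i(y)-E_i(y)$.

Let $R(\tau)$ be the total revenue. Option (a) with $y=0$ shows that $R(1)\ge\sum_iM_i$.

*The loss.* Fix any envy-free solution. Suppose that in it type $i$ buys $x$ units at price $p$, of which $y$ are private. Its contribution is at most $a+w$, where
$$a=(p-c_i)x\le M_i,\qquad w=c_iy-E_i(y).$$
If $y\le D_i(f)$, option (a) earns at least $\tau M_i+w$. If $y>D_i(f)$, option (b) earns at least $(p-c_i)y+w\ge\min\{a,0\}+w$, because $\lambda_i(y)\ge p$. So the loss on type $i$ never exceeds $\max\{a,0\}$.

Moreover, suppose that $0<\tau M_i\le a$. Then $\pi_i(p,c_i)\ge\tau M_i$, so $p\ge f$ and $y\le x\le D_i(f)$. In this case the loss is at most $a-\tau M_i$.

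Draw $\tau$ from $[1/e,1]$ with density $1/\tau$. If $a\le M_i/e$, the loss is at most $M_i/e$. Otherwise, its expectation is at most
$$a-\int_{1/e}^{a/M_i}\tau M_i\,\frac{d\tau}{\tau}=\frac{M_i}{e}.$$
Summing over types gives $\mathrm{OPT}\le\mathbb E\,R(\tau)+R(1)/e$. The better of the solutions for $\tau$ and for $1$ is therefore a $(1+1/e)$-approximation in expectation.

If $D$ has finite support, round $h_\tau(c)$ up to the nearest support point whenever there is one. This preserves monotonicity and $D_i(f)$, and it does not decrease $\pi_i(f,c_i)$. The argument above is unchanged. Each rounded price is nondecreasing in $\tau$ and changes only at a ratio $\pi(v,c_t)/M(c_t)$ with $v$ in the support. So there are only polynomially many price vectors, and we can try them all. ∎
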